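\documentclass[letterpaper, 10 pt, journal, onecolumn]{IEEEtran}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{cite}
\usepackage{algorithm2e}
\RestyleAlgo{ruled}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Hel}{D_{\mathrm{H}}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\TV}{D_{\mathrm{TV}}}
\newcommand{\CVaR}{\mathrm{CVaR}}

\begin{document}

\title{The Sample Complexity of Safe Training under \\ Risk Constraints in Tabular Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how many episodes risk-constrained reinforcement learning (RL) needs when every policy run during training must satisfy the constraint.
We consider episodic tabular problems with unknown transitions, known rewards and costs with totals in $[0,1]$, a given safe baseline, and randomized history-dependent policies.
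For expectation constraints, safe training is known to cost almost no additional samples.
We show that this fails for conditional value at risk (CVaR).
Let $\alpha\le 1/2$ be the tail level, $\zeta\le 1/28$ the slack of the baseline, and $\epsilon\le\zeta$ the accuracy in both reward and constraint margin.
With $S\ge12$ states, $A\ge2$ actions, horizon $H\ge2\log_2S$, and $\epsilon\le1/S$, the minimax number of episodes is $\widetilde\Theta(SAH/(\alpha^2\zeta\epsilon^2))$.
Up to logarithms, this is $1/(\alpha\zeta)$ times the number needed when training may be unsafe.
For problems of a fixed, sufficiently large size and $\zeta=\epsilon$, the rate is thus $\epsilon^{-3}$, and we show that it is $\epsilon^{-4}$ for the Gaussian approximation of CVaR used in practice.
In the same regime, expectiles are the only law-invariant coherent risk measures with rate $\epsilon^{-2}$, and all others need $\Omega(\epsilon^{-3})$ episodes.
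Finally, for every closed and monotone constraint on the cost distribution, one quantity characterizes the worst-case time needed to certify a policy safely, up to a factor $\widetilde O(S^2AH)$.
\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{afe} reinforcement learning (RL) seeks a policy with high return whose safety cost stays within a limit.
Failures come from the tail of the cost distribution, so the limit is often placed on a risk measure such as conditional value at risk (CVaR) \cite{chow2017risk, yang2021wcsac, kim2022trc}.
On a physical system, the limit also applies to the policies that are run while learning.

Kim and Oh \cite{kim2022offtrc} proposed off-policy TRC to obtain sample efficiency and few violations at the same time.
It estimates CVaR from a replay buffer under a Gaussian assumption and moves the policy within a trust region.
Their experiments support both goals, but no sample complexity bound is given.
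This leaves a basic question: how efficient can any method be if all of its iterates must satisfy a risk constraint?

For expectation constraints, safety during training is nearly free once a strictly safe baseline is available \cite{huang2023safe}.
The reason is that a mixture of safe policies is safe.
A learner can give a promising policy a small weight and raise the weight as evidence accumulates.
CVaR is concave under mixing, so a mixture of two safe policies can be unsafe.
The weight may then have to stay tiny until the new policy has been fully certified from off-policy data.
In this paper, we measure the cost of this barrier and identify the constraints that create it.
All results concern episodic tabular problems with a given safe baseline and randomized history-dependent policies, as defined in Section \ref{sec:background}.

The paper makes three contributions.
First, we introduce the \textit{access number}, which depends only on the constraint and on the cost distributions of the baseline and of a target policy.
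One off-policy algorithm safely certifies every policy after $\widetilde O(S^2AH)$ times its access number of episodes.
For closed and monotone constraints, no learner can improve on the access number by more than a logarithmic factor in the worst case (Theorems \ref{thm:upper} and \ref{thm:lower}).
Second, we find the minimax sample complexity of safe CVaR-constrained RL in all parameters, up to logarithms, at high accuracy and without a Gaussian assumption.
We also show that the Gaussian approximation has a strictly worse dependence on the slack (Theorems \ref{thm:cvar} and \ref{thm:gauss}).
Third, we prove a dichotomy for law-invariant coherent risk measures.
When the slack and the accuracy both equal $\epsilon$, expectiles need $\widetilde\Theta(\epsilon^{-2})$ episodes, and every other such measure needs $\Omega(\epsilon^{-3})$ on sufficiently large problems (Theorem \ref{thm:dichotomy}).

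\section{RELATED WORK}

\subsection{Risk Measure-Constrained RL}

CVaR constraints have been handled with Lagrangian methods \cite{chow2017risk, yang2021wcsac} and trust regions \cite{kim2022trc, kim2022offtrc}.
Kim \textit{et al.} \cite{kim2024spectral} prove convergence for spectral risk constraints in tabular problems, and recent methods treat further risk and utility constraints \cite{tangri2026, moghimi2026, unified2026}.
When CVaR is the objective, Wang \textit{et al.} \cite{wang2023cvar} and Chen \cite{chen2026} obtain near-minimax regret without restricting the training policies.
It is known that mean-variance trade-offs are nonconvex \cite{mannor2011}.
To our knowledge, the sample complexity of keeping every iterate feasible under a CVaR constraint has not been determined.

\subsection{Safe Exploration with Off-Policy Data}

For expectation constraints, Liu \textit{et al.} \cite{liu2021zero} and Bura \textit{et al.} \cite{bura2022} obtain square-root regret with no violation from a safe baseline.
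The closest work is that of Huang \textit{et al.} \cite{huang2023safe}, who show that safe reward-free exploration costs nearly no additional samples.
Their method maximizes a truncated measure of uncertainty over policies estimated to be safe, a principle also found in safe Bayesian optimization \cite{sui2015}.
Our general algorithm follows this principle and uses the inverse-count bonuses of M\'enard \textit{et al.} \cite{menard2021}.
What is new is its analysis for nonconvex constraints and the matching lower bound.

\subsection{Other Related Work}

The access number is modeled on the Hellinger modulus of Donoho and Liu \cite{donoho1991}.
Our sharp CVaR bound uses state augmentation \cite{bauerle2011}, a total variance argument \cite{azar2013}, and the separation of exploration from fresh sampling used in \cite{li2024agnostic}.
The tree in our lower bounds is that of Domingues \textit{et al.} \cite{domingues2021}.
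The special behavior of expectiles under mixing is known from the theory of shortfall risk and elicitability \cite{weber2006, ziegel2016, delbaen2016}.
We include a short proof of the version we need, and our contribution is its consequence for learning.

\section{BACKGROUND}
\label{sec:background}

\subsection{Safe Reinforcement Learning}

An episodic Markov decision process (MDP) has $S$ states, $A$ actions, horizon $H$, a fixed initial state, and transition kernels $P_h(\cdot|s,a)$.
The stage rewards $r_h(s,a,s')$ and costs $c_h(s,a,s')$ are nonnegative and may include a discount factor.
Their totals $R$ and $C$ lie in $[0,1]$ along every state-action sequence.
The learner knows everything except $P$.

A policy $\pi$ may be randomized and history dependent.
We write $J(\pi):=\E^\pi_P[R]$.
The law of $C$ under $\pi$ in a model $Q$ is $F^\pi_Q$, and $F^\pi:=F^\pi_P$.
As in \cite{kim2022offtrc}, this law includes the randomness of the policy.
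The mixture $(1-w)\pi+w\pi'$ is the policy that tosses a coin at the start and follows $\pi'$ with probability $w$.
The learner may see this coin.
Doing so gives no extra information, because the law of the coin given the trajectory does not depend on $P$.

A constraint is a set $\K$ of laws on $[0,1]$, and $\pi$ is \textit{safe} if $F^\pi\in\K$.
We call $\K$ \textit{closed} if it is closed in total variation.
We call it \textit{monotone} if it contains every law that is stochastically smaller than one of its members.
Any family of CVaR constraints and chance constraints $\Pr(C>x)\le p$ has both properties.
A learner receives a safe baseline $\pi_0$, adaptively runs policies $\pi_1,\dots,\pi_N$ for one episode each, and outputs a policy $\hat\pi$.

\subsection{Risk Measures}

A risk measure $\rho$ and a limit $d\in[0,1]$ define $\K=\{F:\rho(F)\le d\}$.
The mean of the worst $\alpha$-fraction of outcomes is \cite{rockafellar2000}
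\begin{equation}
\label{eq:cvar}
\CVaR_\alpha(F)=\min_{\nu}\left\{\nu+\frac1\alpha\E_F[(C-\nu)_+]\right\},
\end{equation}
where the minimum is attained at a quantile of $F$.
The methods in \cite{yang2021wcsac, kim2022trc, kim2022offtrc} replace it with the \textit{Gaussian CVaR}
\begin{equation}
\label{eq:gauss}
\rho_\kappa(F):=\E_F[C]+\kappa\sqrt{\mathrm{Var}_F(C)},\qquad \kappa=\phi(\Phi^{-1}(\alpha))/\alpha,
\end{equation}
where $\phi$ and $\Phi$ are the standard normal density and distribution function.
Both (\ref{eq:cvar}) and (\ref{eq:gauss}) are concave in $F$.

A functional on the bounded random variables of an atomless probability space is \textit{coherent} if it is monotone, subadditive, positively homogeneous, and satisfies $\rho(X+x)=\rho(X)+x$ for constants $x$.
It is \textit{law invariant} if it depends only on the law of $X$.
For $b\in[1,\infty)$, the \textit{expectile} $e_b(F)$ is the unique root $x$ of
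\begin{equation*}
b\,\E_F[(C-x)_+]=\E_F[(x-C)_+].
\end{equation*}
Expectiles are law invariant and coherent.
The expectation is $e_1$, and a larger $b$ puts more weight on the upper tail.

\subsection{Sample Complexity of Safe Training}

Fix a slack $\zeta\le1$, an accuracy $0<\epsilon\le\zeta$, and a failure probability $0<\delta\le1/4$.
A learner \textit{solves the task with $M$ violations} if, in every MDP with $\rho(F^{\pi_0})\le d-\zeta$, the following holds with probability at least $1-\delta$.
At most $M$ of $\pi_1,\dots,\pi_N$ are unsafe, $\hat\pi$ is safe, and
\begin{equation}
\label{eq:goal}
J(\hat\pi)\ge\sup\{J(\pi):\rho(F^\pi)\le d-\epsilon\}-\epsilon.
\end{equation}
Let $N_{\mathrm{safe}}$ be the least $N$ for which this is possible with $M=0$, in the worst case over limits, rewards, costs, and baselines.
Let $N_{\mathrm{free}}$ be the same quantity with $M=N$, so that only the output must be safe.
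The notation $\widetilde O$ and $\widetilde\Theta$ hides constants and powers of logarithms of the parameters, including $1/\delta$.

\section{PROPOSED METHOD}

This section treats an arbitrary constraint $\K$.
We define the access number, state the bounds that it governs, and then describe the algorithm.

\subsection{Access Number}

Let $\Hel^2(F,G):=1-\int\sqrt{dF\,dG}$ be the squared Hellinger distance, and let $B(F,r)$ be the set of laws $G$ on $[0,1]$ with $\Hel^2(F,G)\le r$.
Roughly speaking, $m$ samples locate a law within $B(F,1/m)$.

\begin{definition}
\label{def:access}
For a real $n\ge1$, a law $F_1$ is $n$-accessible from $F_0$ if for every $m\in[1,n]$ there is a weight $w\in[m/n,1]$ such that
\begin{equation}
\label{eq:access}
(1-w)G_0+wG_1\in\K\quad\text{for all } G_0\in B(F_0,1/n),\; G_1\in B(F_1,1/m).
\end{equation}
The access number $\Gamma(F_0,F_1)\in[1,\infty]$ is the infimum of such $n$.
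\end{definition}

In words, any $m$ samples of the target justify a weight that yields $m$ further samples within $n$ episodes.
The case $m=n$ forces $w=1$.
The admissible weights need not form an interval, so the definition allows a jump across unsafe mixtures.

\subsection{Upper and Lower Bounds}

Let
\begin{equation}
\label{eq:constants}
L:=\log(2SAHN/\delta),\qquad \beta:=8SL,\qquad \Lambda:=1280\,S^2AHL^2.
\end{equation}

\begin{theorem}
\label{thm:upper}
Let $\K$ be any constraint and let $\pi_0$ be safe.
Algorithm \ref{algo:general} returns a set $\hat\Pi$ and a policy $\hat\pi\in\hat\Pi$ such that the following holds with probability at least $1-\delta$.
The policies $\pi_1,\dots,\pi_N$ and all members of $\hat\Pi$ are safe.
Moreover, every policy $\pi$ with $\Lambda\,\Gamma(F^{\pi_0},F^\pi)<N$ belongs to $\hat\Pi$ and satisfies
\begin{equation*}
J(\hat\pi)\ge J(\pi)-2\sqrt{\Lambda/N}.
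\end{equation*}
\end{theorem}

The algorithm is told neither the target nor the slack of the baseline.
For the converse, let $F_0,F_1\in\K$ have finite supports.
The \textit{two-action problem} has $H=1$, and its states are the points of these supports together with the point $1$.
Action $i\in\{0,1\}$ earns reward $i$ and draws the next state, which is also the cost, from $F_i$.
The baseline takes action $0$.

\begin{theorem}
\label{thm:lower}
Let $\K$ be closed and monotone, let $1\le n<\Gamma(F_0,F_1)$, and let $1\le N\le n/(512\log(en))$.
Suppose that a learner runs and outputs only safe policies with probability at least $3/4$, for every transition kernel on these states under which action $0$ is safe.
Then, in the two-action problem, with probability at least $1/2$ it never runs or outputs the optimal policy.
If in addition $B(F_1,2/n)\subseteq\K$, then with probability at least $1/2$ all of its policies have reward below $1/2$, while the optimum is $1$.
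\end{theorem}

The proofs are in Appendices \ref{app:upper} and \ref{app:lower}.
For each pair of cost laws, the two theorems determine the worst-case time to certify the target, up to a factor $\widetilde O(S^2AH)$.

\subsection{Off-Policy Certification}

Before episode $k$, let $n_h^k(s,a)$ be the visit counts in the replay buffer.
Let $\hat P^k$ be the empirical model, with arbitrary rows where the count is zero.
The confidence set $\mathcal M_k$ consists of the models $Q$ with
\begin{equation*}
n_h^k(s,a)\,\KL\big(\hat P^k_h(\cdot|s,a)\,\|\,Q_h(\cdot|s,a)\big)\le\beta/4\quad\text{whenever } n_h^k(s,a)>0.
\end{equation*}
The set of certified policies is
\begin{equation}
\label{eq:certified}
\Pi_k:=\{\pi_0\}\cup\{\pi: F^\pi_Q\in\K\text{ for all }Q\in\mathcal M_k\}.
\end{equation}
With $1/0=\infty$, the uncertainties of a trajectory $\tau$ and of a policy $\pi$ are
\begin{equation}
\label{eq:uncertainty}
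\psi_k(\tau):=\min\left\{1,\sum_{h=1}^H\frac{\beta}{n_h^k(s_h,a_h)}\right\},\qquad U_k(\pi):=\E^\pi_{\hat P^k}[\psi_k].
\end{equation}
The function $U_k$ bounds the squared Hellinger error of the whole trajectory law up to a constant, and it is linear under mixing.
These two properties connect it to Definition \ref{def:access}.
The procedure is given in Algorithm \ref{algo:general}.
We make no claim about its running time for a general $\K$.

\begin{algorithm}[t]
\caption{Off-Policy Certification}
\label{algo:general}
\KwData{constraint $\K$, baseline $\pi_0$, number of episodes $N$, failure probability $\delta$.}
\For{$k=1,\dots,N$}{
Compute $\Pi_k$ and $U_k$ from the replay buffer using (\ref{eq:certified}) and (\ref{eq:uncertainty}).\\
Choose $\pi_k\in\Pi_k$ with $U_k(\pi_k)\ge\frac12\sup_{\pi\in\Pi_k}U_k(\pi)$.\\
Run $\pi_k$ for one episode and store the trajectory.
}
Let $k^*$ minimize $U_k(\pi_k)$ and set $\hat\Pi=\Pi_{k^*}$.\\
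Return $\hat\Pi$ and a policy $\hat\pi\in\hat\Pi$ whose reward in $\hat P^{k^*}$ is within $1/N$ of the supremum over $\hat\Pi$.
\end{algorithm}

\section{COMPARISON OF RISK MEASURES}

This section addresses four questions:
\textbf{1)} What does safe training cost under CVaR?
\textbf{2)} Does the Gaussian approximation reduce this cost?
\textbf{3)} Which coherent risk measures avoid it?
\textbf{4)} Can a safe learner stay within a trust region?
Table \ref{table:rates} summarizes the rates.
The lower bounds use the size condition
\begin{equation}
\label{eq:size}
S\ge S_0,\qquad A\ge2,\qquad H\ge2\log_2S,
\end{equation}
with a constant $S_0$ specified in each theorem.

\begin{table}[t]
\centering
\begin{tabular}{l|c|c}
\hline
Risk measure & $N_{\mathrm{free}}$ & $N_{\mathrm{safe}}$ \\ \hline\hline
Expectation or a fixed expectile & $\epsilon^{-2}$ & $\epsilon^{-2}$ \\ \hline
$\CVaR_\alpha$ with $\alpha\le1/2$ & $\alpha^{-1}\epsilon^{-2}$ & $\alpha^{-2}\zeta^{-1}\epsilon^{-2}$ \\ \hline
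Gaussian CVaR with fixed $\kappa>0$ & $\epsilon^{-2}$ & $\zeta^{-2}\epsilon^{-2}$ \\ \hline
\end{tabular}
\caption{Minimax numbers of episodes, up to constants and logarithms, for small $\epsilon\le\zeta$ and fixed $S,A,H$ satisfying (\ref{eq:size}) with $S_0=12$.}
\label{table:rates}
\end{table}

\subsection{Conditional Value at Risk}

\begin{theorem}
\label{thm:cvar}
Let $\rho=\CVaR_\alpha$ with $0<\alpha\le1/2$, and let $\epsilon\le\zeta\le1/28$.
Then
\begin{equation}
\label{eq:cvar upper}
N_{\mathrm{safe}}=\widetilde O\left(\frac{SAH(1+S\epsilon)}{\alpha^2\zeta\epsilon^2}\right),\qquad
N_{\mathrm{free}}=\widetilde O\left(\frac{SAH(1+S\epsilon)}{\alpha\epsilon^2}\right).
\end{equation}
Under (\ref{eq:size}) with $S_0=12$, there are rewards, costs, a limit, and a baseline such that every learner that solves the task in $N$ episodes with $M$ violations satisfies
\begin{equation}
\label{eq:cvar lower}
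8\alpha\zeta N+M\ge\frac{SAH\log(1/\delta)}{3072\,\alpha\epsilon^2}.
\end{equation}
If also $\epsilon\le1/S$, it follows that
\begin{equation*}
N_{\mathrm{safe}}=\widetilde\Theta\left(\frac{SAH}{\alpha^2\zeta\epsilon^2}\right),\qquad
N_{\mathrm{free}}=\widetilde\Theta\left(\frac{SAH}{\alpha\epsilon^2}\right).
\end{equation*}
\end{theorem}

The proof is in Appendix \ref{app:cvar}.
Inequality (\ref{eq:cvar lower}) shows that a small allowance of violations does not help.
For $\epsilon\le1/S$, a learner either pays the factor $1/(\alpha\zeta)$ or needs an allowance comparable, up to logarithms, to the whole length of unrestricted training.
The inequality remains true if the reward tolerance in (\ref{eq:goal}) is relaxed to $1/2$, so the constraint margin in (\ref{eq:goal}) cannot be removed.

\subsection{Gaussian Approximation}

\begin{theorem}
\label{thm:gauss}
Let $\rho=\rho_\kappa$ with $\kappa>0$. Then
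\begin{equation*}
N_{\mathrm{safe}}=\widetilde O\left(\frac{(1+\kappa)^4S^2AH}{\zeta^2\epsilon^2}\right),\qquad
N_{\mathrm{free}}=\widetilde O\left(\frac{(1+\kappa)^2S^2AH}{\epsilon^2}\right).
\end{equation*}
There are $c,\zeta_0>0$, depending only on $\kappa$, such that for $\epsilon\le\zeta\le\zeta_0$ and under (\ref{eq:size}) with $S_0=12$,
\begin{equation*}
N_{\mathrm{safe}}\ge\frac{c\,SAH\log(1/\delta)}{\zeta^2\epsilon^2},\qquad
N_{\mathrm{free}}\ge\frac{c\,SAH\log(1/\delta)}{\epsilon^2}.
\end{equation*}
\end{theorem}

The proof is in Appendix \ref{app:gauss}.
Exploring with probability $w$ can raise a standard deviation by order $\sqrt w$.
A slack $\zeta$ may therefore allow an exploration probability of only order $\zeta^2$.

\subsection{Coherent Risk Measures}

\begin{theorem}
\label{thm:dichotomy}
Let $\rho$ be law invariant and coherent.
\begin{enumerate}
\item If $\rho=e_b$ is an expectile, then $N_{\mathrm{safe}}=\widetilde O(b\,S^2AH/\epsilon^2)$.
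For $S,A\ge2$ and small $\epsilon$, also $N_{\mathrm{safe}}\ge N_{\mathrm{free}}=\Omega(\epsilon^{-2})$.
\item Otherwise, there are $c,\zeta_0,S_0>0$, depending only on $\rho$, such that for $\epsilon\le\zeta\le\zeta_0$ and under (\ref{eq:size}),
\begin{equation*}
N_{\mathrm{safe}}\ge\frac{c\,SAH\log(1/\delta)}{\zeta\epsilon^2}.
\end{equation*}
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:dichotomy}.
For $\zeta=\epsilon$, no law-invariant coherent risk measure has an exponent strictly between $2$ and $3$.

\subsection{Effect of a Trust Region}

\begin{proposition}
\label{prop:jump}
For $0<\alpha\le1/2$ and $\epsilon\le\zeta\le1/28$, there is a two-action problem with a $\CVaR_\alpha$ constraint in which the baseline has slack $\zeta$, the optimal policy has slack $\epsilon$, and the following holds.
Every sequence of safe policies from the baseline to a policy with reward at least $1/2$ contains two consecutive policies at total variation distance at least $1-16\zeta$.
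\end{proposition}

The proof is in Appendix \ref{app:cvar}.
In this problem, a method with a small trust region must either violate the constraint or remain far from the optimum, even with exact critics.

\section{CONCLUSIONS}

We have shown that, in tabular problems at high accuracy, keeping every training policy within a CVaR limit multiplies the minimax sample complexity by $1/(\alpha\zeta)$, up to logarithms.
The Gaussian approximation worsens the dependence on the slack, and expectiles are the only law-invariant coherent risk measures that keep the rate of expectation constraints.
The access number describes the difficulty for every closed and monotone constraint.

Several questions remain open.
Our bounds match in $S$ only for CVaR with $\epsilon\le1/S$.
The upper bounds use history-dependent policies and do not give monotonic improvement.
We have not treated function approximation.

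\appendix

\subsection{Preliminary}

We use standard facts about divergences.
The distance $\Hel$ is a metric, $\Hel^2$ is jointly convex, and both $\Hel$ and $\KL$ satisfy the data processing inequality.
Also, $\TV\le\sqrt2\,\Hel$ and $2\Hel^2\le\KL$.
Since $\|\sqrt{dF}-\sqrt{dG}\|_2^2=2\Hel^2(F,G)$, the triangle inequality in $L^2$ gives
\begin{equation}
\label{eq:sqrt}
\left|\sqrt{\E_F[f]}-\sqrt{\E_G[f]}\right|\le\sqrt2\,\Hel(F,G)\quad\text{for } 0\le f\le1.
\end{equation}
Writing $dG-dF=2\sqrt{dF}(\sqrt{dG}-\sqrt{dF})+(\sqrt{dG}-\sqrt{dF})^2$ gives, for $G\in B(F,r)$,
\begin{equation}
\label{eq:second}
|\E_G[f]-\E_F[f]|\le2\sqrt{2r\,\E_F[f^2]}+2r\|f\|_\infty.
\end{equation}

Let $X_1,\dots,X_N\in[0,1]$ be adapted, with conditional means $\mu_k$.
Each of the inequalities
\begin{equation}
\label{eq:chernoff}
\sum_k\mu_k\le2\sum_kX_k+2x,\qquad \sum_kX_k\le2\sum_k\mu_k+x
\end{equation}
holds with probability at least $1-e^{-x}$, because $\exp\sum(\mu_k/2-X_k)$ and $\exp\sum(X_k-2\mu_k)$ are supermartingales.
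The point mass at $x$ is denoted by $\mathbf 1_x$.

\begin{lemma}
\label{lem:width}
For every $k$, every $Q\in\mathcal M_k$, and every policy $\pi$,
\begin{equation*}
\tfrac14U_k(\pi)\le\E_Q^\pi[\psi_k]\le\tfrac94U_k(\pi).
\end{equation*}
The trajectory laws of $\pi$ in $\hat P^k$ and $Q$ have $\Hel^2\le2U_k(\pi)$.
Its trajectory laws in any two models of $\mathcal M_k$ have $\Hel^2\le8U_k(\pi)$.
\end{lemma}

\begin{proof}
Write $U=U_k(\pi)$ and define
\begin{equation}
\label{eq:indicator}
I_h:=\mathbb I\left\{\sum_{i\le h}\beta/n_i^k(s_i,a_i)\le1\right\}.
\end{equation}
Cut the trajectory just after $(s_h,a_h)$ at the first $h$ with $I_h=0$, if there is one.
Let $p$ and $q$ be the laws of the resulting sequence in $\hat P^k$ and $Q$.
By the chain rule,
\begin{equation*}
2\Hel^2(p,q)\le\KL(p\|q)\le\E^\pi_{\hat P^k}\left[\sum_h\frac{I_h\,\beta}{4n_h^k(s_h,a_h)}\right]\le U/4.
\end{equation*}
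The function $\psi_k$ equals $1$ whenever a cut occurs, so it is a function of this sequence.
Hence (\ref{eq:sqrt}) gives $|(\E_Q^\pi[\psi_k])^{1/2}-\sqrt U|\le\sqrt U/2$, which is the first claim.

In particular, a cut has probability at most $U$ under $p$ and at most $9U/4$ under $q$.
By the Cauchy--Schwarz inequality, the uncut trajectories satisfy $\sum\sqrt{pq}\ge1-U/8-3U/2$.
This proves the second claim, and the third follows from the triangle inequality.
\end{proof}

\begin{lemma}
\label{lem:explore}
Run Algorithm \ref{algo:general}, with $\Pi_k$ given either by (\ref{eq:certified}) or by the set of all policies.
With probability at least $1-\delta$, we have $P\in\mathcal M_k$ for all $k$, and
\begin{equation*}
\sup_{\pi\in\Pi_{k^*}}U_{k^*}(\pi)\le\frac{\Lambda}{8N}.
\end{equation*}
\end{lemma}

\begin{proof}
Regard the successive next states at each $(h,s,a)$ as an i.i.d.\ sequence drawn in advance.
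By the method of types \cite{cover2006}, the empirical law $\hat p$ of $n\le N$ samples from a law $p$ on $S$ points satisfies
\begin{equation*}
\Pr\big(n\KL(\hat p\|p)>2SL\big)\le(n+1)^Se^{-2SL}\le e^{-L}.
\end{equation*}
A union bound over $(h,s,a,n)$ shows that $P\in\mathcal M_k$ for all $k$ with probability at least $1-\delta/2$.

Let $\tau_k$ be the trajectory of episode $k$.
Successive visits to one triple see the counts $0,1,2,\dots$, so
\begin{equation*}
\sum_k\psi_k(\tau_k)\le SAH\big(1+\beta(1+\log N)\big)\le9S^2AHL^2.
\end{equation*}
By Lemma \ref{lem:width} and (\ref{eq:chernoff}), outside a further event of probability at most $\delta/2$,
\begin{equation*}
\sum_kU_k(\pi_k)\le4\sum_k\E_P^{\pi_k}[\psi_k]\le8(9S^2AHL^2+L)\le\Lambda/16.
\end{equation*}
Thus $U_{k^*}(\pi_{k^*})\le\Lambda/(16N)$, and the choice of $\pi_{k^*}$ gives the claim.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}
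\label{app:upper}

\begin{proof}
Work on the event of Lemma \ref{lem:explore}.
Every member of every $\Pi_k$ is safe because $P\in\mathcal M_k$.
Write $U=U_{k^*}$, $\mathcal M=\mathcal M_{k^*}$, $F_0=F^{\pi_0}$, and $F_1=F^\pi$.
Choose $n<N/\Lambda$ such that $F_1$ is $n$-accessible from $F_0$.
Then
\begin{equation}
\label{eq:small}
U(\pi')\le\frac{\Lambda}{8N}<\frac1{8n}\quad\text{for all }\pi'\in\hat\Pi.
\end{equation}
Let $u=U(\pi)$.
Since $\pi_0\in\hat\Pi$, Lemma \ref{lem:width} and data processing give, for all $Q\in\mathcal M$,
\begin{equation*}
F_Q^{\pi_0}\in B(F_0,1/n),\qquad F_Q^\pi\in B(F_1,8u).
\end{equation*}

Suppose that $8u>1/n$, and put $m=\max\{1,1/(8u)\}\in[1,n]$.
Since $\Hel^2\le1$, we have $F_Q^\pi\in B(F_1,1/m)$.
Let $w\ge m/n$ be the weight from Definition \ref{def:access}.
The policy $\pi'=(1-w)\pi_0+w\pi$ is safe in every $Q\in\mathcal M$, so it belongs to $\hat\Pi$.
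However, $U(\pi')\ge wu\ge mu/n\ge1/(8n)$, which contradicts (\ref{eq:small}).

Hence $8u\le1/n$.
The case $m=n$ of Definition \ref{def:access} gives $B(F_1,1/n)\subseteq\K$, so $\pi\in\hat\Pi$.
For every $\pi'\in\hat\Pi$, Lemma \ref{lem:width} bounds the difference between its true and empirical rewards by $2\sqrt{U(\pi')}\le\sqrt{\Lambda/(2N)}$.
Therefore, $J(\pi)-J(\hat\pi)\le\sqrt{2\Lambda/N}+1/N\le2\sqrt{\Lambda/N}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
\label{app:lower}

When (\ref{eq:access}) fails, the offending laws may depend on $w$, and the learner may choose $w$ at random.
The next lemma supplies one alternative that works for all weights.

\begin{lemma}
\label{lem:envelope}
Let $F$ have finite support and let $0<r\le1$.
There is a law $F^{\uparrow}$ on $\mathrm{supp}(F)\cup\{1\}$ that stochastically dominates every member of $B(F,r)$ and satisfies $\Hel^2(F,F^{\uparrow})\le8r\log(e/r)$.
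\end{lemma}

\begin{proof}
Write $F([0,x])=\cos^2\theta(x)$ with $\theta(x)\in[0,\pi/2]$.
Let $t=\arccos(1-r)$, so that $2r\le t^2\le5r/2$.
Let $\Theta$ have density $f(\vartheta)=\sin2\vartheta$ on $[0,\pi/2]$, extended by zero.
Define $q(\vartheta)=\min\{x\in[0,1]:\theta(x)\le\vartheta\}$ for $\vartheta\ge0$, and $q(\vartheta)=1$ for $\vartheta<0$.
For $x<1$, we have $q(\vartheta)\le x$ exactly when $\vartheta\ge\theta(x)$.
Thus $q(\Theta)$ has law $F$.

Let $F^\uparrow$ be the law of $q(\Theta-t)$.
It has the stated support, and for $x<1$,
\begin{equation*}
F^\uparrow([0,x])=\cos^2\big(\min\{\theta(x)+t,\pi/2\}\big).
\end{equation*}
If $G\in B(F,r)$ and $G([0,x])=\cos^2\theta'$ with $\theta'\in[0,\pi/2]$, data processing gives $\cos(\theta'-\theta(x))\ge1-r$.
Hence $\theta'\le\theta(x)+t$, which proves the domination.

By data processing again,
\begin{equation*}
\Hel^2(F,F^\uparrow)\le\frac12\int_{-t}^{\pi/2}\left(\sqrt{f(\vartheta+t)}-\sqrt{f(\vartheta)}\right)^2d\vartheta.
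\end{equation*}
Since $f$ is $2$-Lipschitz, the integrand is at most $\min\{2t,4t^2/f(\vartheta)\}$.
Use the first bound on $[-t,t]\cup[\pi/2-t,\pi/2]$.
Elsewhere, use the second bound and $f(\vartheta)\ge\min\{\vartheta,\pi/2-\vartheta\}$.
This gives
\begin{equation*}
\Hel^2(F,F^\uparrow)\le3t^2+4t^2\left(\log\frac{\pi}{4t}\right)_+\le\frac{15}2r+5r\log\frac1r. \qedhere
\end{equation*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
A policy in the two-action problem is a weight $w$ on action $1$, and its reward is $w$.
Since $n<\Gamma(F_0,F_1)$, there is $m\in[1,n]$ for which (\ref{eq:access}) fails at every $w\ge m/n$.
Apply Lemma \ref{lem:envelope} to $F_0$ with radius $1/n$ and to $F_1$ with radius $1/m$.
By monotonicity, $(1-w)F_0^\uparrow+wF_1^\uparrow\notin\K$ for all $w\ge m/n$.

We construct laws $G_0\in\K$ and $G_1$ and a threshold $w_0\le1$ such that every weight $w\ge w_0$ is unsafe for the pair $(G_0,G_1)$, and
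\begin{equation}
\label{eq:z}
z:=\Hel^2(F_0,G_0)+w_0\Hel^2(F_1,G_1)\le\frac{16\log(en)}{n}.
\end{equation}
If $F_0^\uparrow\in\K$, take $G_i=F_i^\uparrow$ and $w_0=m/n$.
Otherwise, define $G^{(0)}=F_0$ and $G^{(j+1)}=(1-1/n)G^{(j)}+F_0^\uparrow/n$.
These laws converge to $F_0^\uparrow$, and $\K$ is closed, so there is $j$ with $G^{(j)}\in\K$ and $G^{(j+1)}\notin\K$.
Take $G_0=G^{(j)}$, $G_1=\mathbf 1_1$, and $w_0=1/n$.
Every mixture with $w\ge w_0$ dominates $G^{(j+1)}$ and is therefore unsafe.
Convexity gives $\Hel^2(F_0,G_0)\le\Hel^2(F_0,F_0^\uparrow)$, so (\ref{eq:z}) holds in this case too.

Let $\mathcal E$ be the event that the learner proposes a weight of at least $w_0$, either in training or as its output.
Under $(G_0,G_1)$, this event has probability at most $1/4$.
Fix the random seed of the learner and stop the interaction at the first such proposal.
In each executed episode, the conditional laws of the observation under the two pairs have $\Hel^2\le z$.
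By backward induction, the stopped transcripts have $1-\Hel^2\ge(1-z)^N\ge1-Nz$.
Their total variation distance is therefore at most $\sqrt{2Nz}\le1/4$.
Averaging over the seed shows that $\mathcal E$ has probability at most $1/2$ under $(F_0,F_1)$.

The optimal policy has weight $1\ge w_0$, which proves the first claim.
If $B(F_1,2/n)\subseteq\K$, then $w=1$ satisfies (\ref{eq:access}) whenever $m\ge n/2$, so our $m$ is below $n/2$.
Also $n\ge2$ because $N\ge1$.
Thus $w_0\le1/2$, which proves the second claim.
\end{proof}

\subsection{A Family of Hard MDPs}

\begin{lemma}
\label{lem:hard}
Let $F_0,F_+,F_-$ be supported on a common set of $X$ points in $[0,1]$, and let $\epsilon\le1/2$ and $0<w_0<1/2$.
Assume that $\rho(F_0)\le d-\zeta$, $\rho(F_-)\le d-\epsilon$, and
\begin{equation*}
\rho\big((1-w)F_0+wF_+\big)>d\quad\text{for all }w\in(w_0,1].
\end{equation*}
Under (\ref{eq:size}) with $S_0=4X$, there are rewards, costs, and a baseline such that every learner that solves the task in $N$ episodes with $M$ violations satisfies
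\begin{equation*}
w_0N+M\ge\frac{SAH\log(1/\delta)}{48\,\KL(F_+\|F_-)}.
\end{equation*}
This remains true if the reward tolerance in (\ref{eq:goal}) is $1/2$.
\end{lemma}

\begin{proof}
Let $2^j$ be the largest power of two not exceeding $S/4$.
Use an initial waiting state, a binary tree with $2^j$ leaves, and $2X$ absorbing states, each labeled by a reward in $\{0,1\}$ and a cost.
This takes at most $S$ states.
The label of the final state is paid at step $H$, and nothing else is paid.

At step $1$, one action leads to an absorbing state with reward $0$ and cost drawn from $F_0$.
The baseline takes this action, and the other actions stay in the waiting state.
At steps $2,\dots,H-1-j$, the agent may wait or move to the root, and it is moved there at the last of these steps.
Its actions then select a leaf deterministically.

An \textit{arm} consists of a leaf, a possible arrival time, and an action.
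Pulling it leads to an absorbing state with reward $1$ and a cost drawn from the law of that arm.
The number of arms is $K=2^jA(H-2-j)\ge SAH/16$.
The \textit{weight} of a policy is its probability of pulling an arm.
It equals the reward of the policy and does not depend on the laws of the arms.

In model $0$, all arms have law $F_+$.
In model $i\in\{1,\dots,K\}$, arm $i$ has law $F_-$ instead.
Let $\mathcal E$ be the event that the learner proposes more than $M$ training policies of weight above $w_0$, or outputs a policy of weight above $w_0$.
Such policies are unsafe in model $0$, so $\Pr_0(\mathcal E)\le\delta$.
In model $i$, a successful output has weight at least $1/2$, so $\Pr_i(\mathcal E)\ge1-\delta$.

Stop the interaction when the $(M+1)$th training policy of weight above $w_0$ is proposed.
Let $N_i$ count the pulls of arm $i$ in the stopped interaction.
Then $\sum_i\E_0[N_i]\le w_0N+M$.
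The stopped transcript determines $\mathcal E$, so the chain rule and data processing give
\begin{equation*}
\E_0[N_i]\,\KL(F_+\|F_-)\ge(1-2\delta)\log\frac{1-\delta}{\delta}\ge\frac13\log\frac1\delta.
\end{equation*}
Summing over $i$ proves the lemma.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:cvar} and Proposition \ref{prop:jump}}
\label{app:cvar}

\begin{proof}[Proof of (\ref{eq:cvar lower}) and Proposition \ref{prop:jump}]
Let $d=3/4$.
Under $F_0$, the cost is $1$ with probability $\alpha(3/4-\zeta)$ and $0$ otherwise.
Under $F_\pm$, it is $1$ with probability $p_\pm=\alpha(1/2\pm2\epsilon)$ and $1/2$ otherwise.
Then $\CVaR_\alpha(F_0)=d-\zeta$ and $\CVaR_\alpha(F_\pm)=d\pm\epsilon$.

Let $w_0=8\alpha\zeta\le1/7$.
The mixture $(1-w_0)F_0+w_0F_\pm$ puts mass at most $\alpha(3/4+7\zeta)\le\alpha$ on nonzero costs.
Its CVaR is therefore its mean divided by $\alpha$, which is at least
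\begin{equation*}
(1-w_0)\left(\frac34-\zeta\right)+\frac{w_0}{2\alpha}>\frac34-\zeta+\frac{w_0}{8\alpha}=d.
\end{equation*}
By concavity, all mixtures of $F_0$ and $F_+$ with $w\ge w_0$ are unsafe.
Since $p_-\ge\alpha/3$ and $1-p_-\ge3/4$,
\begin{equation*}
\KL(F_+\|F_-)\le\frac{(p_+-p_-)^2}{p_-(1-p_-)}\le64\alpha\epsilon^2.
\end{equation*}
Lemma \ref{lem:hard} with $X=3$ gives (\ref{eq:cvar lower}).

For the proposition, use the two-action problem with laws $F_0$ and $F_-$.
At $w_1=1-12\epsilon\ge4/7$, the cost is at least $1/2$ with probability at least $\alpha$.
It equals $1$ with probability $\alpha x$, where
\begin{equation*}
x=\tfrac12-2\epsilon+12\epsilon\left(\tfrac14-\zeta+2\epsilon\right)\in\left(\tfrac12,1\right).
\end{equation*}
The CVaR at $w_1$ is thus $(1+x)/2>d$.
By concavity, the whole interval $[w_0,w_1]$ is unsafe.
It contains $1/2$ and has length at least $1-16\zeta$.
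\end{proof}

\begin{proof}[Proof of (\ref{eq:cvar upper})]
We first construct a learner that may run arbitrary policies, and then make its training safe.
There are four failure events, each of probability at most $\delta$, so replacing $\delta$ by $\delta/4$ gives the result.
Put $\eta=\epsilon/8$.

\textit{Step 1: Exploration.}
Run Algorithm \ref{algo:general} for $T$ episodes with all policies admitted, using $T$ in place of $N$ in (\ref{eq:constants}).
Let $n_h(s,a)$ and $\psi$ be the counts and the uncertainty at $k^*$.
By Lemmas \ref{lem:width} and \ref{lem:explore}, with probability at least $1-\delta$,
\begin{equation}
\label{eq:coverage}
\E_P^\pi[\psi]\le u:=360\,S^2AHL^2/T\quad\text{for all }\pi.
\end{equation}

\textit{Step 2: Fresh samples.}
Run each of $\pi_1,\dots,\pi_T$ six more times.
Fix a triple $(h,s,a)$ with count $n$.
Let $\mu$ be the sum of its visit probabilities under $\pi_1,\dots,\pi_T$, and let $n'$ be its number of fresh visits.
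By (\ref{eq:chernoff}), we have $n\le2\mu+L$ and $n'\ge3\mu-L$ for all triples, with probability at least $1-2SAHe^{-L}\ge1-\delta$.
Hence $n'\ge n$ whenever $n\ge\beta$, since $\beta\ge8L$.

For each triple with $n\ge\beta$, let $\tilde P_h(\cdot|s,a)$ be the empirical law of the first $n$ fresh samples.
Fix the other rows arbitrarily.
We may regard the fresh samples of each triple as an i.i.d.\ sequence drawn in advance, and define $\tilde P$ from these sequences.
Conditional on Step 1, the rows of $\tilde P$ are then independent, and on the above event the learner observes them.
A tilde will denote an expectation in $\tilde P$.

\textit{Step 3: Planning.}
Round every stage cost down to a multiple of $\eta/H$.
The rounded total $C'$ satisfies $C'\le C\le C'+\eta$ and lies in the grid $\mathcal G$ of multiples of $\eta/H$ in $[0,1]$.
Let $G_\nu(\pi)=\E_P^\pi[(C'-\nu)_+]$.
Let $\mathcal T\subset[0,1]$ be a grid of size $O(1/(\alpha\eta))$ within distance $\alpha\eta/2$ of every point of $[0,1]$.

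For $(\nu,\theta)\in\mathcal G\times\mathcal T$, let $\pi_{\nu,\theta}$ maximize $\theta\tilde J-(1-\theta)\tilde G_\nu$.
Compute it by backward induction, with a fixed tie-breaking rule, on the augmented state $(s,z)$, where $z$ is the rounded cost accumulated so far.
The output $\hat\pi$ maximizes $\tilde J$ over all $\nu\in\mathcal G$ and all mixtures $\pi$ of $\{\pi_{\nu,\theta}\}_{\theta\in\mathcal T}$ subject to
\begin{equation}
\label{eq:lp}
\nu+\tilde G_\nu(\pi)/\alpha\le d-4\eta.
\end{equation}
If any step cannot be completed, the learner outputs $\pi_0$.

For the analysis, fix a policy $\pi^*$ that is feasible for the supremum in (\ref{eq:goal}) and within $\eta$ of it.
Replace it by the policy that is Markov in $(s,z)$ and has the same augmented occupancies in $P$.
This preserves $J$ and the law of $C'$.
By (\ref{eq:cvar}), there is $\nu^*\in\mathcal G$ with
\begin{equation}
\label{eq:comparator}
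\nu^*+G_{\nu^*}(\pi^*)/\alpha\le d-8\eta.
\end{equation}

\textit{Step 4: Estimation error.}
Let $\pi$ be one of the policies $\pi_{\nu,\theta}$, or let $\pi=\pi^*$ and $\nu=\nu^*$.
Let $f$ be $R$ or $(C'-\nu)_+$.
Define $Y_h$ as the expectation of $f$ when the history up to $s_h$ is continued with $\pi$ in $\tilde P$.
Define $Z_h$ in the same way for the history up to $a_h$.
These values lie in $[0,1]$, with $Y_1=\tilde\E^\pi[f]$ and $Y_{H+1}=f$.
In the true model, given the history up to $a_h$, let $Y_{h+1}$ have mean $Z_h+e_h$ and variance $v_h$.

Fix $(h,s,z,a)$.
Up to an additive constant, $Y_{h+1}$ is a function of $s_{h+1}$ determined by this tuple and by the rows of $\tilde P$ at steps after $h$.
This holds because the decision rules after step $h$ are either fixed or computed from those rows alone.
The function is therefore independent of the samples in row $(h,s,a)$.
Let $L'=\log(8SAH|\mathcal G|^2|\mathcal T|/\delta)$ and abbreviate $n_h=n_h(s_h,a_h)$.
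By Bernstein's inequality and a union bound, with probability at least $1-\delta$,
\begin{equation}
\label{eq:bernstein}
|e_h|\le\sqrt{2v_hL'/n_h}+L'/n_h\quad\text{whenever } n_h\ge\beta,
\end{equation}
simultaneously for all these tuples, policies, and functions $f$.

With $I_h$ as in (\ref{eq:indicator}), stop the sequence $Y_1,Z_1,Y_2,\dots,Y_{H+1}$ at $Z_h$ for the first $h$ with $I_h=0$.
Let $W$ be its final value.
Taking expectations over a trajectory of $\pi$ in $P$, define
\begin{equation*}
\Delta:=\E\sum_hI_h|e_h|,\qquad V:=\E\sum_hI_hv_h,\qquad x:=L'u/\beta=45\,SAHLL'/T.
\end{equation*}
The step from $Y_h$ to $Z_h$ preserves the mean and does not decrease the second moment.
The step from $Z_h$ to $Y_{h+1}$ changes the conditional mean by $e_h$ and increases the conditional second moment by at least $v_h-2|e_h|$.
Consequently,
\begin{equation*}
|\E[W]-Y_1|\le\Delta,\qquad V\le\E[W^2]+2\Delta\le Y_1+3\Delta.
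\end{equation*}
By (\ref{eq:coverage}), we have $\E\sum_hI_h/n_h\le u/\beta$ and $\Pr(W\ne f)\le u$.
Since $I_h=1$ implies $n_h\ge\beta$, (\ref{eq:bernstein}) and the Cauchy--Schwarz inequality give
\begin{equation*}
\Delta\le\sqrt{2x(Y_1+3\Delta)}+x\le\sqrt{2xY_1}+\Delta/2+4x.
\end{equation*}
It follows that
\begin{equation*}
\left|\E_P^\pi[f]-\tilde\E^\pi[f]\right|\le\sqrt{8x\,\tilde\E^\pi[f]}+8x+u.
\end{equation*}

Choose $T=\widetilde O(SAH(1+S\epsilon)/(\alpha\epsilon^2))$ so that $8x\le\alpha\eta^2/4$ and $u\le\alpha\eta/4$.
With $g=G_\nu/\alpha$ and $\tilde g=\tilde G_\nu/\alpha$, we obtain
\begin{equation}
\label{eq:errors}
|J-\tilde J|\le\eta,\qquad |g-\tilde g|\le\frac\eta2\left(1+\sqrt{\tilde g}\right).
\end{equation}
By Jensen's inequality, (\ref{eq:errors}) also holds for mixtures of the policies $\pi_{\nu,\theta}$ with a common $\nu$.

\textit{Step 5: The output.}
Take $\nu=\nu^*$.
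By (\ref{eq:comparator}), $g(\pi^*)\le1$.
Hence (\ref{eq:errors}) gives first $\tilde g(\pi^*)\le2$ and then $\tilde g(\pi^*)\le g(\pi^*)+2\eta$.
The expression
\begin{equation*}
\theta\big(\tilde J(\pi)-\tilde J(\pi^*)\big)-(1-\theta)\big(\tilde G_{\nu^*}(\pi)-\tilde G_{\nu^*}(\pi^*)\big)
\end{equation*}
is $2$-Lipschitz in $\theta$, and it is nonnegative for $\theta\in\mathcal T$ and $\pi=\pi_{\nu^*,\theta}$.
For every $\theta\in[0,1]$, some grid policy therefore makes it at least $-\alpha\eta$.
By the minimax theorem, a single mixture $\bar\pi$ of grid policies does so for both $\theta=0$ and $\theta=1$.
Thus $\tilde J(\bar\pi)\ge\tilde J(\pi^*)-\eta$ and $\tilde g(\bar\pi)\le\tilde g(\pi^*)+\eta$, so $\bar\pi$ satisfies (\ref{eq:lp}).

It follows that $J(\hat\pi)\ge J(\pi^*)-3\eta$, which gives (\ref{eq:goal}).
For the value $\nu$ selected with $\hat\pi$, (\ref{eq:lp}) implies $\tilde g(\hat\pi)\le1$.
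By (\ref{eq:errors}) and the rounding bound,
\begin{equation*}
\CVaR_\alpha(F^{\hat\pi})\le\nu+\tilde g(\hat\pi)+2\eta\le d.
\end{equation*}
This proves $N_{\mathrm{free}}\le7T$.

\textit{Step 6: Safe training.}
Let $w=\alpha\zeta$, and let $\nu_0\in[0,1]$ attain (\ref{eq:cvar}) for the baseline.
Evaluating (\ref{eq:cvar}) at $\nu_0$ shows that, for any $\pi$, the mixture $(1-w)\pi_0+w\pi$ has CVaR at most $d-\zeta+w/\alpha=d$.
To obtain an episode of $\pi$, run this mixture until its coin selects $\pi$.
By (\ref{eq:chernoff}), $\lceil2(7T+\log(1/\delta))/w\rceil$ safe episodes supply all $7T$ required episodes with probability at least $1-\delta$.
Any remaining episodes run $\pi_0$.
This proves the bound on $N_{\mathrm{safe}}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:gauss}}
\label{app:gauss}

\begin{proof}
The standard deviation of $F$ equals $\min_{x\in[0,1]}(\E_F[(C-x)^2])^{1/2}$.
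By (\ref{eq:sqrt}) and the bound on total variation,
\begin{equation}
\label{eq:lipschitz}
|\rho_\kappa(F)-\rho_\kappa(G)|\le\sqrt2(1+\kappa)\Hel(F,G).
\end{equation}
Let $\rho_\kappa(F_0)\le d-\zeta$ and $\rho_\kappa(F_1)\le d-\epsilon$, and set
\begin{equation*}
r=\frac{\epsilon^2}{2(1+\kappa)^2},\qquad \bar w=\frac{\zeta^2}{4(1+\kappa)^2},\qquad n=\frac1{\bar wr}.
\end{equation*}
By (\ref{eq:lipschitz}), $B(F_1,r)\subseteq\K$ and $B(F_0,2\bar w)\subseteq\K$.
For $m\ge1/r$, the weight $1$ satisfies (\ref{eq:access}).
For $m<1/r$, take the weight $\bar w\ge m/n$.
By convexity, every mixture in (\ref{eq:access}) is then within squared Hellinger distance $1/n+\bar w\le2\bar w$ of $F_0$.
Thus $\Gamma(F_0,F_1)\le8(1+\kappa)^4/(\zeta^2\epsilon^2)$, and Theorem \ref{thm:upper} gives the upper bound on $N_{\mathrm{safe}}$.

For $N_{\mathrm{free}}$, admit all policies during exploration and select the output from the set (\ref{eq:certified}) at $k^*$.
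If $\Lambda/N\le\min\{r,\epsilon^2/4\}$, Lemmas \ref{lem:width} and \ref{lem:explore} show that this set contains every policy with risk at most $d-\epsilon$.
The reward bound follows as in Appendix \ref{app:upper}.

For the lower bounds, let $d=1/2$.
The Bernoulli law with mean $p$ has risk $p+\kappa\sqrt{p(1-p)}$.
This function has derivative at least $1$ on $(0,1/2]$ and equals $1/2$ at some $p_*\in(0,1/2)$.
Let $F_\pm$ be Bernoulli with means $p_*\pm\epsilon$, and let $F_0=\mathbf 1_{1/2-\zeta}$.
For small $\epsilon$, the law $F_+$ is unsafe, $F_-$ has slack at least $\epsilon$, and $\KL(F_+\|F_-)=O(\epsilon^2)$.

The mixture $(1-w)F_0+wF_+$ has mean at least $1/2-\zeta-w/2$ and variance at least $wp_*/2$.
At $w_0=8\zeta^2/(\kappa^2p_*)$, its risk is therefore at least $1/2+\zeta-w_0/2$, which exceeds $d$ for small $\zeta$.
By concavity, all weights $w\ge w_0$ are unsafe.
Lemma \ref{lem:hard} with $X=3$, applied with $M=0$ and with $M=N$, gives the two lower bounds.
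\end{proof}

\subsection{Proof of Theorem \ref{thm:dichotomy}}
\label{app:dichotomy}

We use Kusuoka's representation \cite{kusuoka2001, jouini2006}: every law-invariant coherent risk measure has the form
\begin{equation}
\label{eq:kusuoka}
\rho(F)=\sup_{\mu\in\mathcal U}\int_{(0,1]}\CVaR_\alpha(F)\,\mu(d\alpha)
\end{equation}
for a set $\mathcal U$ of probability measures.
In particular, $\rho$ is at least the expectation and does not decrease under mean-preserving spreads.
Let $\omega(p)$ be the risk of the Bernoulli law with mean $p$, which is nondecreasing in $p$.
Let $\mathcal Z$ be the set of finitely supported laws on $\mathbb R$ with risk at most $0$.

\begin{lemma}
\label{lem:expectile}
If $\omega(0+)=0$ and $\mathcal Z$ is closed under mixing, then $\rho$ is an expectile.
\end{lemma}

\begin{proof}
Write $X_+$ and $X_-$ for the positive and negative parts of a random variable $X$.
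Some $X$ with law in $\mathcal Z$ has $\E[X_+]>0$: take a Bernoulli variable with small mean $p$, minus $\omega(p)$.
For every such $X$, put $b_X=\E[X_-]/\E[X_+]$.
Then $b_X\ge1$ because $\E[X]\le\rho(X)\le0$.

We claim that every finitely supported $Y$ with $\E[Y_-]\ge b_X\E[Y_+]$ has $\rho(Y)\le0$.
Replacing $X$ by its conditional expectation given its sign preserves $b_X$ and does not increase its risk.
We may thus assume that $X\in\{-x,0,y\}$ with $x,y>0$.
Choose $t$ so large that $Y\in[-tx,ty]$ and $\lambda:=\E[Y_+]/(t\E[X_+])\le1$.
Let $Z$ be the mixture of $tX$ and $0$ with weights $\lambda$ and $1-\lambda$.
By assumption, $\rho(Z)\le0$.

Spread the negative values of $Y$ onto $\{-tx,0\}$ and its positive values onto $\{0,ty\}$, preserving conditional means.
The resulting variable $Y'$ has the same mass as $Z$ at $ty$ and at least as much mass at $-tx$.
Hence $\rho(Y)\le\rho(Y')\le\rho(Z)\le0$, which proves the claim.

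Let $b=\inf_Xb_X$.
For finitely supported $Y$, the inequality $\E[Y_-]>b\E[Y_+]$ implies $\rho(Y)\le0$, which in turn implies $\E[Y_-]\ge b\E[Y_+]$.
Applying both implications to the translates of $Y$ gives $\rho(Y)=e_b(Y)$.
Both functionals are $1$-Lipschitz in the supremum norm, so they agree on all bounded variables.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dichotomy}]
\textit{Expectiles.}
Let $\ell(c)=b(c-d)_+-(d-c)_+$.
A law $F$ is safe exactly when $\E_F[\ell]\le0$, and $e_b(F)\le d-\epsilon$ implies $\E_F[\ell]\le-\epsilon$.
Let $F_0$ and $F_1$ both have slack at least $\epsilon$, and let $F$ be any mixture of them.
Then $\E_F[\ell]\le-\epsilon$, so $\E_F[\ell_+]\le\E_F[\ell_-]\le1$.
Since $\ell_+\le b$ and $\ell_-\le1$, we get $\E_F[\ell^2]\le2b$.
With $r=\epsilon^2/(25b)$, (\ref{eq:second}) gives, for all $G\in B(F,r)$,
\begin{equation*}
\E_G[\ell]\le-\epsilon+4\sqrt{rb}+2rb\le0.
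\end{equation*}

Take $n=2/r$ and $w=m/n$ in Definition \ref{def:access}.
By joint convexity, each mixture in (\ref{eq:access}) is within squared Hellinger distance $(1-w)/n+w/m\le r$ of $(1-w)F_0+wF_1$.
Hence $\Gamma(F_0,F_1)\le50b/\epsilon^2$, and Theorem \ref{thm:upper} gives the upper bound.
With zero costs, the task includes identifying the better of two Bernoulli rewards whose means differ by $4\epsilon$.
This takes $\Omega(\epsilon^{-2})$ episodes \cite{mannor2004}.

\textit{Other measures with $\omega(0+)>0$.}
Let $d=\omega(0+)/2$ and $\zeta\le d$.
Consider an MDP in which only the first action matters.
The baseline action has reward and cost $0$, and every other action has reward $1$.
If those actions have cost $1$, any positive weight on them is unsafe.
With probability at least $1-\delta$, a successful learner then gives them zero weight throughout training and in its output.
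It does so with the same probability when those actions have cost $0$, since it never observes them.
In that model it fails (\ref{eq:goal}), so $N_{\mathrm{safe}}=\infty$.

\textit{Other measures with $\omega(0+)=0$.}
By Lemma \ref{lem:expectile}, the set $\mathcal Z$ is not closed under mixing.
After an increasing affine change of the costs, there are finitely supported laws $G_0,G_1$ on $[0,1]$ such that
\begin{equation*}
\chi(t):=\rho(G_t),\qquad G_t:=(1-t)G_0+tG_1,
\end{equation*}
satisfies $\sup_t\chi(t)>\max\{\chi(0),\chi(1)\}$.
A maximal coupling and subadditivity give $|\rho(F)-\rho(G)|\le\omega(\TV(F,G))$, so $\chi$ is continuous on $[0,1]$.
By (\ref{eq:kusuoka}), it is a supremum of concave functions with values in $[0,1]$.
It is therefore $1/s$-Lipschitz on $[s,1-s]$ for every $s\in(0,1/2)$.

A locally Lipschitz function is differentiable almost everywhere, maps null sets to null sets, and maps the set where its derivative vanishes to a null set.
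We can thus choose $d$ strictly between $\max\{\chi(0),\chi(1)\}$ and $\sup\chi$ such that $\chi'$ exists and is nonzero wherever $\chi=d$.
Let $(t_0,t_1)$ be a connected component of $\{\chi>d\}$.
Then $0<t_0<t_1<1$ and $\chi'(t_0)>0>\chi'(t_1)$.

Put $a_i=2/|\chi'(t_i)|$ and define
\begin{equation*}
F_0=G_{t_0-a_0\zeta},\qquad F_+=G_{t_1-\epsilon},\qquad F_-=G_{t_1+a_1\epsilon},\qquad w_0=\frac{2a_0\zeta}{t_1-t_0}.
\end{equation*}
For sufficiently small $\epsilon\le\zeta$, we have $\rho(F_0)\le d-\zeta$, $\rho(F_-)\le d-\epsilon$, and $w_0<1/2$.
Every mixture of $F_0$ and $F_+$ with weight $w>w_0$ equals $G_t$ for some $t\in(t_0,t_1)$ and is therefore unsafe.
By data processing, $\KL(F_+\|F_-)$ is at most the divergence between the Bernoulli laws with means $t_1-\epsilon$ and $t_1+a_1\epsilon$, which is $O(\epsilon^2)$.
Lemma \ref{lem:hard} with $M=0$ completes the proof.
\end{proof}

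\end{document}
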